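# THE ITERATIVE PROXIMAL-POINT METHOD AT ITS CRITICAL PROX-PARAMETER: UNEVEN STEPLENGTHS FOR MERELY MONOTONE STOCHASTIC NASH GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic iterative proximal-point method of Koshal, Nedić and Shanbhag uses one sample and one projection per iteration. It is known to converge in strictly monotone games, under conditions that include $\alpha_k\theta_k\to c<1/2$ for the steplength $\alpha_k$ and prox-parameter $\theta_k$. We ask whether another value of $c$ removes the need for strictness. We consider monotone Lipschitz games with an equilibrium, unbiased noise whose variance grows at most quadratically, and square-summable steplengths. Exactly one value can work: $c=1$.

Let $\theta_k=1/\alpha_k-\kappa$, with $\kappa$ above the Lipschitz constant, and let $\alpha_{2n+1}/\alpha_{2n}$ have bounded variation and a positive limit. Then the method converges almost surely in all such games if and only if
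$$\sum_n\left(\sqrt{\alpha_{2n}}-\sqrt{\alpha_{2n+1}}\right)^2=\infty.$$
Under an error bound, which holds for affine games on polytopes, suitable steplengths give the optimal last-iterate mean-square error $O(1/k)$. When players scale a common Robbins–Monro sequence by their own even and odd factors, convergence in all such games holds exactly when at most one player uses equal factors.

**Index Terms**— Stochastic approximation, variational inequalities, Nash games, proximal-point methods

## 1. INTRODUCTION

Games with shared resources are often decentralized through prices. In cognitive radio, for example, primary users charge secondary users for interference [13]. Prices enter the costs bilinearly, so the gradient map of the priced game is not strictly monotone. Without strictness, gradient play can circle an equilibrium indefinitely.

The classical proximal-point method suppresses such cycles but needs an inner loop. Koshal, Nedić and Shanbhag [10] remove that loop by moving the proximal center after each projection. With common steplengths, their iterative proximal-point (IPP) method is
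$$x^{k+1}=\Pi_K\big[x^k-\alpha_k\big(F(x^k)+\theta_k(x^k-x^{k-1})+w^k\big)\big].\tag{1}$$
Their analysis lets $\theta_k$ grow, subject to $\alpha_k\theta_k\to c<1/2$. It requires strict monotonicity, so their radio application regularizes the prices.

Other schemes handle merely monotone maps, by several means.

- **Anchoring.** This includes iterative Tikhonov regularization [11] and periodically refreshed anchors [1]. The recent single-sample anchored method of [9] has last-iterate mean-square residual $O(k^{-1/2})$.
- **Variance reduction.** Examples use growing batches [8] or several evaluations of one sample [14].
- **Two steplength scales.** Hsieh et al. [6, 7] prove almost sure convergence without constraints. Under an error bound, [7] obtains mean-square error $O(k^{-1/3})$, improved to $O(1/k)$ for affine maps.

This paper asks whether (1) itself can solve merely monotone games. With square-summable steplengths, it cannot if $c\ne1$ (Proposition 1). For a family of parameters with $c=1$, we determine exactly when it can (Proposition 2). Under an error bound we obtain the rate $O(1/k)$ (Proposition 3). This improves the exponent $1/3$ of [7], and the exponent $1/2$ implied by [9], while allowing constraints, nonlinear maps and multiple equilibria. Proposition 4 treats player-specific steplengths.

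The mechanism has relatives that should be credited. The proximal term in (1) is a negative momentum term [5]. With constant parameters and simultaneous updates, momentum fails in bilinear games [19]. Paired steplengths of varying sign are used in [16], whereas ours are positive. At $c=1$, the even and odd iterates of (1) behave like two gradient schemes joined by a spring. Damping through a spring attached to an auxiliary variable appears in [18] and, with noise, in [20]. Here both ends follow the gradient map, and rotations are damped because their speeds differ. Correcting a degenerate energy by an auxiliary function is the strategy of hypocoercivity [17]. Our main technical step is to construct a correction that tolerates both projections and noise.

Section 2 states the problem. Section 3 analyzes the method, Section 4 returns to cognitive radio, and Section 5 concludes. Norms without subscripts are Euclidean. We write $\Pi_K$ for projection onto $K$, $N_K$ for its normal cone, and *a.s.* for *almost surely*.

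## 2. PROBLEM DESCRIPTION

Player $i\in\{1,\dots,N\}$ chooses $x_i$ in a finite-dimensional set $K_i$. Her expected cost $f_i(x)$ is convex and differentiable in $x_i$. Put $K=\prod_iK_i$ and $F=(\nabla_{x_i}f_i)_i$. The set $X^*$ of equilibria is the solution set of $\mathrm{VI}(K,F)$. Equivalently [3], it is the zero set of the residual
$$r(x)=\|x-\Pi_K[x-F(x)]\|.$$

In (1), the points $x^{-1},x^0\in K$ and the parameters $\alpha_k>0$, $\theta_k\ge0$ are deterministic. Let $\mathcal F_k=\sigma(w^0,\dots,w^{k-1})$.

**Assumption 1.**

(a) *Each $K_i$ is closed and convex, and $F$ is $L$-Lipschitz on $K$, with $L>0$.*

(b) *$X^*\neq\emptyset$, and $F(x)^T(x-z)\ge0$ for all $x\in K$ and $z\in X^*$.*

(c) *$\mathbb E[w^k\mid\mathcal F_k]=0$ and $\mathbb E[\|w^k\|^2\mid\mathcal F_k]\le\sigma^2(1+\|x^k\|^2)$.*

Part (b) holds in every monotone or pseudomonotone game with an equilibrium. We use the following form of the Robbins–Siegmund lemma.

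**Lemma 1** ([15, Ch. 2]). *Let $Y_n,Z_n\ge0$ be integrable and adapted to $\mathcal G_n$, and let $\epsilon_n\ge0$ be deterministic and summable. If*
$$\mathbb E[Y_{n+1}\mid\mathcal G_n]\le(1+\epsilon_n)Y_n-Z_n+\epsilon_n,$$
*then $Y_n$ converges a.s., $\sup_n\mathbb EY_n<\infty$, and $\sum_n\mathbb EZ_n<\infty$.*

We also need the projected flow. The operator $F+LI+N_K$ is maximal monotone with domain $K$. Hence, for each $p\in K$, the inclusion $-\dot p(t)\in F(p(t))+N_K(p(t))$ has a unique locally Lipschitz solution $p(t)=\Phi_tp\in K$ starting at $p$ [2, Ch. III]. The maps $\Phi_t$ form a semigroup. By the definition of $N_K$, for $x\in K$ and almost every $t$,
$$\tfrac12\tfrac{d}{dt}\|\Phi_tp-x\|^2\le F(\Phi_tp)^T(x-\Phi_tp).\tag{2}$$
Gronwall's inequality gives
$$\|\Phi_tp-\Phi_tq\|\le e^{Lt}\|p-q\|,\qquad \big\|\tfrac d{dt}\Phi_tp\big\|\le e^{Lt}\|F(p)\|.\tag{3}$$

Our negative results use the game $\mathcal B_\omega$, where $\omega>0$. It has $K=\mathbb R^2$, costs $f_2=-f_1=\omega x_1x_2$, and independent standard Gaussian errors. Its map $F(x)=Sx=(-\omega x_2,\omega x_1)$ is monotone, with $S$ skew-symmetric, and $X^*=\{0\}$.

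**Lemma 2.** *Suppose that in $\mathcal B_\omega$ the noiseless recursion, started at some time $m\ge2$ from some pair $(x^{m-1},x^m)$, does not tend to zero. Then the noisy iterates tend to zero with probability zero. This also holds with player-specific parameters.*

*Proof.* The recursion is linear. Given $w^m,w^{m+1},\dots$, the pairs that lead to convergence therefore form an empty set or a proper affine subspace. The actual pair $(x^{m-1},x^m)$ has a density and is independent of those errors. ∎

## 3. CRITICAL ITERATIVE PROXIMAL-POINT SCHEMES

We first rule out every limit of $\alpha_k\theta_k$ other than one.

**Proposition 1.** *Let $\sum_k\alpha_k^2<\infty$ and $\beta_k=\alpha_k\theta_k$. Suppose that $\limsup\beta_k<1$, or that $\beta_k\ge1$ for all large $k$. Then $\mathbb P(x^k\to0)=0$ in every game $\mathcal B_\omega$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. The noiseless recursion is
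$$\zeta_{k+1}=\zeta_k-\beta_k(\zeta_k-\zeta_{k-1})-\mathrm i\omega\alpha_k\zeta_k.$$
Its transfer matrix has determinant $-\beta_k$. If $\beta_k\ge1$ for $k\ge m$, the products of these matrices cannot tend to zero, and Lemma 2 applies.

Otherwise, eventually $\beta_k\le\beta<1$. Choose $\delta\in(0,1/2)$ with $\beta'=\beta/(1-\delta)<1$. Choose $m$ so that $\beta_k\le\beta$ and $\omega\alpha_k\le(1-\beta')\delta$ for $k\ge m$. Start from $\zeta_{m-1}=\zeta_m=1$ and put $y_k=\zeta_k/\zeta_{k-1}-1$. Then
$$y_{k+1}=-\beta_k\frac{y_k}{1+y_k}-\mathrm i\omega\alpha_k.$$
By induction, $|y_k|\le\delta$ and $|y_{k+1}|\le\beta'|y_k|+\omega\alpha_k$, so $\sum|y_k|^2<\infty$. Also $|\operatorname{Re}y_{k+1}|\le\beta|\operatorname{Re}y_k|+2|y_k|^2$, so $\sum|\operatorname{Re}y_k|<\infty$. Thus $\prod|1+y_k|$ has a positive limit, and Lemma 2 applies again. ∎

Now take $\theta_k=1/\alpha_k-\kappa$. The method becomes
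$$x^{k+1}=\Pi_K\big[x^{k-1}-\alpha_k\big(F(x^k)+\kappa(x^{k-1}-x^k)+w^k\big)\big],\tag{4}$$
so each step starts from the last iterate of the same parity. We allow $\kappa$ to grow, which makes knowledge of $L$ unnecessary.

**Assumption 2.** *Write $a_n=\alpha_{2n}$, $b_n=\alpha_{2n+1}$ and $\rho_n=b_n/a_n$.*

(a) *For all large $n$ and $k\in\{2n,2n+1\}$, we have $\theta_k=1/\alpha_k-\kappa_n$. Here $\kappa_n>0$ is nondecreasing, with limit in $(L,\infty]$.*

(b) *$\sum_na_n^2\kappa_n^2<\infty$.*

(c) *$\sum_n|\rho_{n+1}-\rho_n|<\infty$ and $\lim_n\rho_n>0$.*

These conditions imply $\alpha_k\theta_k\to1$. The next proposition is our main result.

**Proposition 2.** *Let Assumption 2 hold, and put $h_n=(\sqrt{a_n}-\sqrt{b_n})^2/\kappa_n$.*

(a) *If $\sum_nh_n=\infty$, then under Assumption 1 the sequence $\{x^k\}$ converges a.s. to a point of $X^*$.*

(b) *If $\sum_nh_n<\infty$, then $\mathbb P(x^k\to0)=0$ in every game $\mathcal B_\omega$ with $\omega\le L$.*

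The proof uses three lemmas, stated under Assumptions 1 and 2. Let $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_{2n}]$ and
$$u_n=x^{2n-1},\quad v_n=x^{2n},\quad D_n=\|u_n-v_n\|^2,\quad R_n=1+\|u_n\|+\|v_n\|,$$
$$\lambda_n=a_n\kappa_n,\qquad\epsilon_n=\lambda_n^2+|\rho_{n+1}-\rho_n|+\kappa_n^{-1}-\kappa_{n+1}^{-1}.$$
Then $\sum\epsilon_n<\infty$, and all iterates have finite second moments. We consider only $n$ so large that the formula in Assumption 2(a) applies, $\lambda_n\le1$, and $\kappa_n\ge\kappa_*$ for a fixed $\kappa_*>L$.

The constants $C,c_1>0$ may change between lines. They depend only on the game, $\sigma$, and the sequences $\rho_n,\kappa_n$. We often omit the index $n$ and write $u^+,v^+$ for $u_{n+1},v_{n+1}$.

**Lemma 3.** *Let $V_n(z)=\|u_n-z\|^2+\|v_n-z\|^2/\rho_n$ and $C_0=4\max\{1,\sup_n\rho_n\}$. For $\mathcal F_{2n}$-measurable $z\in X^*$ and $q\in K$,*
$$\mathbb E_nV_{n+1}(z)\le V_n(z)-c_1\lambda D+C\epsilon_n(R+\|z\|)^2,\tag{5}$$
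$$\begin{aligned}
\mathbb E_n\|u^+-\Phi_aq\|^2&\le(1+C_0\lambda)\|u-q\|^2+C_0\lambda D+C\lambda^2(R+\|q\|)^2,\\
\mathbb E_n\|v^+-\Phi_bq\|^2&\le(1+C_0\lambda)\|v-q\|^2+C_0\lambda D+C\lambda^2(R+\|q\|)^2.
\end{aligned}\tag{6}$$

*Proof.* Define the spring force $g=\kappa(u-v)-F(u)+F(v)$. It satisfies
$$g^T(u-v)\ge(\kappa-L)D\ge c_1\kappa D,\qquad\|g\|\le2\kappa\sqrt D.$$
By (4), $u^+=\Pi_K[u-aG]$ and $v^+=\Pi_K[v-bG']$, where
$$\begin{aligned}
G&=F(u)+g+w^{2n},\\
G'&=F(v)-g+w^{2n+1}+\big[F(u^+)-F(u)-\kappa(u^+-u)\big].
\end{aligned}$$
Since $\|u^+-u\|\le a\|G\|$, both $G$ and $G'$ have conditional second moment at most $C\kappa^2R^2$. The bracket has conditional mean norm at most $C\kappa\lambda R$. Consequently
$$\mathbb E_n\|u^+-u\|^2+\mathbb E_n\|v^+-v\|^2\le C\lambda^2R^2,\tag{7}$$
and nonexpansiveness of $\Pi_K$ gives
$$\begin{aligned}
\mathbb E_n\|u^+-q\|^2&\le\|u-q\|^2-2a(F(u)+g)^T(u-q)+C\lambda^2(R+\|q\|)^2,\\
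\mathbb E_n\|v^+-q\|^2&\le\|v-q\|^2-2b(F(v)-g)^T(v-q)+C\lambda^2(R+\|q\|)^2.
\end{aligned}\tag{8}$$

Take $q=z$, divide the second inequality by $\rho$, and add. The terms containing $F$ are nonpositive by Assumption 1(b). Those containing $g$ sum to $-2ag^T(u-v)$. Replacing $\rho_n$ by $\rho_{n+1}$ on the left costs at most $C\epsilon_n(R+\|z\|)^2$. This proves (5).

Next, (2) and (3) give $\|\Phi_aq-q\|\le Ca(1+\|q\|)$ and
$$\|u-\Phi_aq\|^2\le\|u-q\|^2+2aF(q)^T(u-q)+C\lambda^2(R+\|q\|)^2.$$
Apply (8) with $\Phi_aq$ in place of $q$. Up to an error $C\lambda^2(R+\|q\|)^2$, the first-order term is
$$2a(F(q)-F(u)-g)^T(u-q)\le4\lambda\|u-q\|^2+2\lambda D.$$
This proves the first inequality in (6). The second follows in the same way, with $b=\rho a$. ∎

Inequality (5) controls only the distance between the two subsequences. To recover the residual, we measure how far the faster subsequence is from the future flow of the slower one. For $0\le\tau\le\tau_0=\min\{1,1/(4L)\}$ and $p,u,v\in K$, define
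$$J_\tau(p,v)=\int_0^\infty e^{-s}\|v-\Phi_{\tau s}p\|^2\,ds,\qquad W_\tau(u,v)=\min_{p\in K}\big\{4\|u-p\|^2+J_\tau(p,v)\big\}.$$
The minimization spares us from differentiating the flow in its initial point. Since $W_0(u,v)=\frac45\|u-v\|^2$ is symmetric, we may consistently set $W_{-\tau}(u,v)=W_\tau(v,u)$.

**Lemma 4.** *For $|\tau|,|\tau'|\le\tau_0$, with each $W$ evaluated at $(u,v)$,*
$$W_\tau\le CR^2,\qquad|W_\tau-W_{\tau'}|\le C|\tau-\tau'|R^2,\qquad\tau^2r(u)^2\le C(W_\tau+D).\tag{9}$$
*For $\tau\ge0$, every minimizer $p$ satisfies $\|p\|\le CR$ and*
$$J_\tau(p,v)-\|v-p\|^2\ge\tfrac12W_\tau-2D.\tag{10}$$

*Proof.* It suffices to treat nonnegative $\tau,\tau'$. The other cases follow by symmetry, by passing through $\tau=0$, and by Lipschitz continuity of $r$.

By (3) and Minkowski's inequality, $\sqrt{J_\tau(p,v)}$ is Lipschitz in $v$, $p$ and $\tau$, with respective constants $1$, $\sqrt2$ and $4\|F(p)\|$. The competitor $p=u$ gives $W_\tau\le CR^2$. Minimizers therefore exist and satisfy $\|p\|\le CR$, and the second bound in (9) follows.

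Let $p$ be a minimizer and write $J=J_\tau(p,v)$. Comparing $p$ with $p+t(u-p)$ gives
$$4\|u-p\|^2+J\le4(1-t)^2\|u-p\|^2+\big(\sqrt J+\sqrt2\,t\|u-p\|\big)^2.$$
The first-order terms as $t\downarrow0$ yield $\|u-p\|^2\le J/8$. Hence $W_\tau\le\frac32J$ and $\|v-p\|^2\le2D+J/4$, which prove (10).

For the residual bound, put
$$q=\Pi_K[u-\tau F(u)],\quad\ell=\|u-q\|,\quad P_s=\Phi_{\tau s}u,\quad j=\sqrt{J_\tau(u,u)}.$$
Integrating (2) against $e^{-s}$ gives
$$\frac12\int_0^\infty e^{-s}\big(\|P_s-q\|^2-\ell^2\big)\,ds\le\tau\int_0^\infty e^{-s}F(P_s)^T(q-P_s)\,ds.$$
The left side is at least $j^2/2-\ell j$. The projection inequality states that
$$\tau F(u)^T(q-P_s)\le-(u-q)^T(P_s-q).$$
Since $\tau L\le1/4$, the right side is therefore at most $-\ell^2+\ell j+(\ell j+j^2)/4$. It follows that $\ell\le9j/4$.

The function $t\mapsto\|u-\Pi_K[u-tF(u)]\|/t$ is nonincreasing [4], so $\tau r(u)\le\ell$. Finally,
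$$j\le\sqrt J+\sqrt2\|u-p\|+\sqrt D\le\tfrac32\sqrt{W_\tau}+\sqrt D.\qquad∎$$

Fix $M\ge2C_0+2$ so large that
$$\tau_n=\frac{\rho_n-1}{M\kappa_n}$$
satisfies $|\tau_n|\le\tau_0$ for all $n$. Write $\mathcal W_n=W_{\tau_n}(u_n,v_n)$.

**Lemma 5.** *We have $\mathbb E_n\mathcal W_{n+1}\le(1-\lambda_n)\mathcal W_n+C\lambda_nD_n+C\epsilon_nR_n^2$.*

*Proof.* The estimates (6) and (7) are symmetric in $(u,a)$ and $(v,b)$, so we may assume $b\ge a$. Put $\eta=M\lambda$, so that $\tau\eta=b-a$. Let $p$ be a measurably chosen minimizer for $\mathcal W_n$, and let $J=J_\tau(p,v)$.

We use $\Phi_ap$ as a competitor for $W_\tau(u^+,v^+)$. By (6),
$$4\,\mathbb E_n\|u^+-\Phi_ap\|^2\le4(1+C_0\lambda)\|u-p\|^2+4C_0\lambda D+C\lambda^2R^2.$$
Because $a+\tau(s+\eta)=b+\tau s$, splitting the integral at $\eta$ gives
$$J_\tau(\Phi_ap,v^+)=\underbrace{\int_0^\eta e^{-s}\|v^+-\Phi_{a+\tau s}p\|^2ds}_{\text{Term 1}}+\underbrace{e^{-\eta}\int_0^\infty e^{-s}\|v^+-\Phi_b\Phi_{\tau s}p\|^2ds}_{\text{Term 2}}.$$

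In Term 1 we have $a+\tau s\le b$. Hence (3) and (7) give
$$\mathbb E_n[\text{Term 1}]\le\eta\|v-p\|^2+C\lambda^2R^2.$$
In Term 2, apply (6) with $q=\Phi_{\tau s}p$. Both $J$ and $\int_0^\infty e^{-s}\|\Phi_{\tau s}p\|^2ds$ are at most $CR^2$, so
$$\mathbb E_n[\text{Term 2}]\le(1+C_0\lambda-\eta)J+C_0\lambda D+C\lambda^2R^2.$$
Adding the three estimates and using (10), we obtain
$$\mathbb E_nW_\tau(u^+,v^+)\le(1+C_0\lambda-\eta/2)\mathcal W_n+C\lambda D+C\lambda^2R^2.$$
The first coefficient is at most $1-\lambda$. Since $|\tau_{n+1}-\tau_n|\le C\epsilon_n$, updating $\tau$ costs at most $C\epsilon_nR^2$, by (7) and (9). ∎

*Proof of Proposition 2.* (a) For fixed $z\in X^*$, $(R_n+\|z\|)^2$ is bounded by a multiple of $1+V_n(z)$. By (5) and Lemma 1, $V_n(z)$ converges a.s. and $\sup_n\mathbb ER_n^2<\infty$. The functions $\sqrt{V_n}$ are uniformly Lipschitz in $z$. Using a countable dense subset, we conclude that a.s. $V_n(z)$ converges for all $z\in X^*$ simultaneously.

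Let $U_n(z)=C_2V_n(z)+\mathcal W_n$. For a sufficiently large constant $C_2$, (5) and Lemma 5 give
$$\mathbb E_nU_{n+1}(z)\le U_n(z)-\lambda_n(\mathcal W_n+D_n)+C\epsilon_n(R_n+\|z\|)^2.\tag{11}$$
By Lemma 1, $\sum\lambda_n\mathbb E[\mathcal W_n+D_n]<\infty$. Moreover $h_n\le C\lambda_n\tau_n^2\le C\lambda_n$, so (9) yields
$$\sum_nh_n\,\mathbb E\big[r(u_n)^2+D_n\big]<\infty.\tag{12}$$
If $\sum h_n=\infty$, then a.s. $r(u_n)^2+D_n\to0$ along a subsequence. The iterates are bounded a.s., so $(u_n,v_n)$ has an accumulation point $(z,z)$ with $z\in X^*$. The convergent sequence $V_n(z)$ must then tend to zero.

(b) Consider the noiseless recursion in $\mathcal B_\omega$. Write $d=u-v$ and $V_n=V_n(0)$. Here $g=\kappa d-Sd$, and
$$u^+=u-a(Su+g),\qquad v^+=v-b(Sv-g)+O(\lambda^2\sqrt{V_n}).$$
Skew-symmetry gives
$$V_{n+1}=V_n-2\lambda D_n+O(\epsilon_nV_n).\tag{13}$$
Also $d^+=d-aSd+(b-a)Sv-(a+b)g+O(\lambda^2\sqrt{V_n})$. By Young's inequality,
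$$\begin{aligned}
D_{n+1}&\le D_n-2(a+b)\kappa D_n+2L|b-a|\,\|v\|\sqrt{D_n}+C\lambda^2V_n\\
&\le D_n-2\lambda D_n+C(h_n+\epsilon_n)V_n.
\end{aligned}$$
Subtracting this from (13), we get
$$V_{n+1}-D_{n+1}\ge V_n-D_n-C(h_n+\epsilon_n)V_n.$$
Start at a large index $m$ with $u_m=v_m\ne0$. Then (13) gives $V_n\le2V_m$. Summability of $h_n+\epsilon_n$ then gives $V_n\ge V_n-D_n\ge V_m/2$ for all $n\ge m$. Lemma 2 completes the proof. ∎

Some parameter choices illustrate the criterion.

- Take $a_n=n^{-2/3}$, $b_n=2a_n$ and $\kappa_n=\log n$ for large $n$. This one choice solves every game satisfying Assumption 1, whatever $L$ is. With Proposition 1, it shows that $c=1$ is the unique admissible limit.
- Take a constant $\kappa>L$, $a_n=n^{-\nu}$ and $b_n=(1+n^{-\delta})a_n$, where $\nu\in(1/2,1]$ and $\delta\ge0$. Convergence in all these games holds exactly when $\nu+2\delta\le1$.
- Under Assumption 2, nonincreasing steplengths always fail, because $(\sqrt{a_n}-\sqrt{b_n})^2\le a_n-b_n$ is summable.

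For constant $\kappa$, the requirement $\kappa>L$ is necessary up to a factor of two. Indeed, for $K=\mathbb R$ and $F(x)=2\kappa x$, the sequence $x^k=(-1)^k$ solves (4) without noise.

### 3.1. Rate of convergence

**Proposition 3.** *Let Assumptions 1 and 2 hold with constant $\kappa_n=\kappa$ and constant $\rho_n=\rho\ne1$.*

(a) *If $a_n=1/(\sqrt n\log n)$ for large $n$, then $\min_{j\le k}\mathbb E\,r(x^j)^2=O(\log k/\sqrt k)$.*

(b) *Suppose that $\operatorname{dist}(x,X^*)\le\mu\,r(x)$ on $K$ for some $\mu$. Let $a_n=\alpha(n+1)^{-\nu}$, where either $\nu\in(1/2,1)$, or $\nu=1$ and $\alpha$ exceeds a problem-dependent constant. Then*
$$\mathbb E\operatorname{dist}(x^k,X^*)^2=O(k^{-\nu}).$$

*Proof.* Now $h_n$ is a positive multiple of $a_n$, so (a) follows from (12).

For (b), $\tau_n$ is a nonzero constant and $\epsilon_n=\kappa^2a_n^2$. Let $U_n^*=\min_{z\in X^*}U_n(z)$. The error bound and (9) give
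$$U_n^*\le C\big(\operatorname{dist}(u_n,X^*)^2+D_n\big)+\mathcal W_n\le C(\mathcal W_n+D_n).$$
A minimizing $z$ satisfies $\|z\|\le CR_n$. Use it in (11) and recall that $\sup\mathbb ER_n^2<\infty$. This gives
$$\mathbb EU_{n+1}^*\le(1-c_1a_n)\mathbb EU_n^*+O(a_n^2),$$
where $c_1$ does not depend on $\alpha$. Chung's lemma [15, Ch. 2] yields $\mathbb EU_n^*=O(n^{-\nu})$ if $\nu<1$, or if $\nu=1$ and $c_1\alpha>1$. Both $\operatorname{dist}(u_n,X^*)^2$ and $\operatorname{dist}(v_n,X^*)^2$ are at most $CU_n^*$. ∎

For affine $F$ on a polyhedron, the error bound holds wherever $r$ is sufficiently small [12]. On a polytope it therefore holds everywhere. Part (b) thus covers all two-player zero-sum matrix games with noisy gradients. The order $1/k$ cannot be improved over the class in (b), which includes estimating the mean $z$ of Gaussian samples, through $F(x)=x-z$.

### 3.2. Player-specific steplengths

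Let $\gamma_n>0$, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, and fix $\kappa>L$. Player $i$ picks any $A_i,B_i>0$. For large $n$, she runs her block of (1) with
$$\alpha_{2n,i}=A_i\gamma_n,\qquad\alpha_{2n+1,i}=B_i\gamma_n,\qquad\theta_{k,i}=1/\alpha_{k,i}-\kappa.$$

**Proposition 4.** *This scheme converges a.s. to an equilibrium in every $N$-player game satisfying Assumption 1 if and only if $A_i=B_i$ for at most one player.*

*Proof.* Let $\|x\|_A^2=\sum_i\|x_i\|^2/A_i$, and let $\Phi^A$ be the projected flow of the map $(A_iF_i)_i$. Define $\|\cdot\|_B$ and $\Phi^B$ likewise.

Since $K$ is a product, $\Pi_K$ is nonexpansive in both norms, and each flow satisfies (2) in its own norm. The proof of Lemma 3 therefore applies with $a=b=\gamma_n$ and new constants. We use $(\|\cdot\|_A,\Phi^A)$ for $u$ and $(\|\cdot\|_B,\Phi^B)$ for $v$. In particular, a.s.
$$V_n(z)=\|u_n-z\|_A^2+\|v_n-z\|_B^2$$
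converges for all $z\in X^*$. Also $\sup\mathbb ER_n^2<\infty$ and $\sum\gamma_n\mathbb ED_n<\infty$. By (7), $|\mathbb ED_{n+1}-\mathbb ED_n|=O(\gamma_n)$, and hence $\mathbb ED_n\to0$.

*Sufficiency.* Let $n(m,t)$ be the first $n\ge m$ with $\sum_{j=m}^{n-1}\gamma_j\ge t$. Iterate (6) along the two flows started at $u_m$. For each fixed $t$, the three differences
$$u_{n(m,t)}-\Phi^A_tu_m,\qquad v_{n(m,t)}-\Phi^B_tu_m,\qquad u_{n(m,t)}-v_{n(m,t)}$$
tend to zero in mean square as $m\to\infty$. Along a diagonal subsequence they tend to zero a.s. for all rational $t\ge0$.

Fix such a sample path, and let $p$ be an accumulation point of $u_m$ along that subsequence. Then $p(t):=\Phi_t^Ap=\Phi_t^Bp$ for all $t$. Each $(p(t),p(t))$ is an accumulation point of $(u_n,v_n)$, so the curve $p(\cdot)$ is bounded.

At almost every time, $\dot p_i$ is orthogonal to $N_{K_i}(p_i)$. The two flow inclusions then give
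$$\|\dot p_i\|^2=-A_iF_i(p)^T\dot p_i=-B_iF_i(p)^T\dot p_i.$$
Thus $p_i$ is constant whenever $A_i\ne B_i$. If one player $j$ remains, then $\frac d{dt}f_j(p(t))=-\|\dot p_j\|^2/A_j$, and $f_j$ is bounded along the curve. In either case $\int_0^\infty\|\dot p\|^2dt<\infty$.

Along some sequence of times at which the inclusions hold, $\dot p(t)\to0$ and $p(t)$ tends to a point $z$. The graph of $N_K$ is closed, so $z\in X^*$. Since $(z,z)$ is an accumulation point of $(u_n,v_n)$, we get $V_n(z)\to0$.

*Necessity.* Suppose that $A_i=B_i$ for $i=1,2$. Let these two players play $\mathcal B_L$, and give the others zero cost. In the first two coordinates, without noise, the spring forces cancel in the sum:
$$u^++v^+=(I-\gamma_nAS)(u+v)+O(\gamma_n^2\sqrt{V_n}).$$
Here $A=\operatorname{diag}(A_1,A_2)$ and $V_n=V_n(0)$. We also have $V_{n+1}\le(1+C\gamma_n^2)V_n$ and, by skew-symmetry, $\|(I-\gamma_nAS)y\|_A\ge\|y\|_A$. If $u_m=v_m\ne0$ at a large index $m$, then $\|u_n+v_n\|_A$ stays bounded away from zero. Lemma 2 applies. ∎

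## 4. COGNITIVE RADIO SYSTEMS

In the model of [10, Section 4], secondary user $q$ chooses a nonnegative power vector $\mathbf p_q$ in a polytope containing zero. Her expected rate is
$$\sum_s\mathbb E\log\Big(1+\frac{G_{qq}(s)p_q(s)}{\sigma_q^2(s)+\sum_{l\ne q}G_{ql}(s)p_l(s)}\Big),$$
where $s$ indexes subcarriers, $\sigma_q^2(s)>0$, and the $G_{ql}(s)$ are random power gains. Let $\mathbf F$ collect the negative gradients of the users' rates in their own powers.

The interference constraints have the form $H\mathbf p\le\mathbf c$, where $H$ contains mean gains to the primary users and $\mathbf c\ge0$. With prices $\pi\ge0$, the game has gradient map
$$F(\mathbf p,\pi)=\big(\mathbf F(\mathbf p)+H^T\pi,\ \mathbf c-H\mathbf p\big).$$
In [10], $\mathbf F$ is assumed strictly monotone and a regularizing term is added to the second component. With the parameters of Section 3, neither is needed.

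**Corollary 1.** *Suppose that $\mathbf F$ is monotone, and that the power gains have finite second moments and are sampled independently at each iteration. With parameters as in Proposition 2(a), or satisfying the condition of Proposition 4, powers and prices converge a.s. to an equilibrium of the unregularized game.*

*Proof.* Each entry of a sampled rate gradient is bounded by $G_{qq}(s)/\sigma_q^2(s)$. Its partial derivatives are bounded by $G_{qq}(s)G_{ql}(s)/\sigma_q^4(s)$. Thus $F$ is Lipschitz, and its samples are unbiased with variance $O(1+\|\pi\|^2)$. The price terms are skew-symmetric, so $F$ is monotone.

The variational inequality for $\mathbf F$ over the nonempty polytope of feasible powers has a solution. The constraints are affine, so multipliers exist [3], and they are equilibrium prices. Assumption 1 therefore holds. ∎

## 5. CONCLUDING REMARKS

The IPP method can solve merely monotone Lipschitz games with no change to its update rule. If the steplengths are square summable and $\alpha_k\theta_k$ converges, the limit must be one. Within the family of Assumption 2, a single series measuring the imbalance between even and odd steps decides convergence.

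Two questions remain open here. We have not determined the sharp threshold for a constant $\kappa$ between $L/2$ and $L$. We also prove no last-iterate rate without an error bound, a setting in which anchored methods do have one [9].
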